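\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\td}{\widetilde}
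\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\err}{err}

\title{Agnostically Learning Deep ReLU Networks Is\\ Fixed-Parameter Tractable up to Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Klivans and Meka showed that ReLU networks of any depth can be learned from Gaussian inputs in time that is a fixed polynomial in the dimension $d$, provided that the labels are exact. We determine how much adversarial label noise is compatible with such a running time.

Let $\OPT$ be the least squared error of a $1$-Lipschitz bias-free network with $S$ hidden units. For every $\alpha<2/3$, we give an algorithm that, for arbitrary labels, outputs a network of size $S$ with squared error $2\,\OPT+C(S)\,\OPT^{\alpha}+\eps$. Its running time is $f(S)\cdot\td O(d^2)/\eps^4$ times the logarithm of a bound on the weights. In earlier agnostic algorithms for general networks, the exponent of $d$ depends on the architecture.

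The threshold $2/3$ is sharp. A fixed-parameter algorithm with any larger exponent would learn Boolean juntas in fixed-parameter time, and no such statistical query algorithm exists, even for one hidden layer. If biases are allowed, then no fixed-parameter statistical query algorithm achieves any positive exponent.

Our main tool is a version of filtered PCA that keeps the examples in a small ellipsoidal window. It captures the linear pieces of the network almost down to the noise level. The entire loss in the exponent comes from Gaussian isoperimetry, when we pass from the pieces to the function.
\end{abstract}

\section{Introduction}

This paper is about fitting noisy data with the following functions.

\begin{definition}[ReLU Networks]\label{def:nets}
Let $\phi(z)=\max(z,0)$, applied entrywise. A \emph{network of size $S$} is a function
\[
F(x)=\vW_{L+1}\phi(\vW_L\phi(\cdots\phi(\vW_0x)\cdots))
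\]
from $\R^d$ to $\R$ with at most $S$ hidden units in total. The depth is unrestricted and there are no biases. For $B\ge1$, let $\calC_{S,B}$ be the set of size-$S$ networks that are $1$-Lipschitz and whose weight matrices have spectral norm at most $B$.
\end{definition}

\paragraph{Agnostic Learning}
We receive samples $(x,y)$ from a distribution $\D$ under which $x\sim\N(0,\Id)$ and $y$ is an arbitrary label with finite second moment. We want a predictor whose squared error is comparable to
\[
\OPT=\min_{F\in\calC_{S,B}}\E(y-F(x))^2 .
\]
Chen, Klivans and Meka \cite{CKM20} proved that the case $\OPT=0$ is \emph{fixed-parameter tractable}: their algorithm takes time $\td O(d^2)$ times a function of $S$, $B$ and the target error $\eps$. This was surprising, because Boolean functions of a few hidden directions are not believed to be learnable so quickly. Their algorithm gets its advantage from the exact real values of the labels, on an event whose probability can be exponentially small in $1/\eps$. An exponentially small amount of noise can erase that event.

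Does the tractability survive when the labels are only approximately given by a network? To make the question quantitative, say that a learner \emph{has exponent $\alpha$} if, with probability at least $2/3$, its output $h$ satisfies
\[
\E(y-h(x))^2\le f(S,B)\,(\OPT+\OPT^{\alpha})+\eps .
\]
Here and below, $f$ stands for an unspecified computable function. Exponent $1$ is achievable in time $(dB/\eps)^{f(S)}$ \cite{LWY26}. To our knowledge, no algorithm with a fixed polynomial dependence on $d$ was known to have any positive exponent, even for general networks with one hidden layer. We show that every exponent below $2/3$ is achievable, with a running time that is a fixed polynomial in both $d$ and $1/\eps$.

\begin{theorem}[Main, see Theorem~\ref{thm:main}]\label{thm:informal}
Fix $\alpha\in(0,2/3)$. There is an algorithm that draws $f(S)\,d/\eps^4$ samples, runs in time $f(S)\,\td O(d^2)\log(2B)/\eps^4$, and with probability at least $0.9$ outputs a network $h$ of size $S$ with
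\[
\E(y-h(x))^2\le 2\,\OPT+C(S)\,\OPT^{\alpha}+\eps .
\]
\end{theorem}

There is no assumption on the signs or the conditioning of the weights. The dependence on the size is large: $C(S)=\exp(2^{O(S)})$, and we have not tried to optimize $f$.

The number $2/3$ comes from the following example.

\begin{example}\label{ex:ramp}
Let $J:\{\pm1\}^n\to\{\pm1\}$ depend only on the coordinates $i_1,\dots,i_r$. For $(x_0,x)\in\R\times\R^n$ and small $\delta>0$, put
\[
F=J(\sgn x)\cdot\min\big(\delta\phi(x_0),|x_{i_1}|,\dots,|x_{i_r}|\big),
\qquad
y=J(\sgn x)\cdot\delta\phi(x_0).
\]
Then $F$ is a $1$-Lipschitz network whose size depends only on $r$. It consists of plateaus of height about $\delta$, joined by ramps of width about $\delta$. An example on a ramp has a relevant coordinate close to zero, and this gives the coordinate away. The label $y$ removes the ramps at a cost of $\E(y-F)^2\le r\delta^3$. What remains is a Boolean junta, and predicting zero has error of order $\delta^2=(\delta^3)^{2/3}$.
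\end{example}

\begin{theorem}[See Theorems~\ref{thm:junta} and~\ref{thm:sq}]\label{thm:lower-informal}
Consider learners, proper or not, of complexity $f(S,B,\eps)\cdot d^{O(1)}$.
\begin{enumerate}
\item If such a learner has an exponent $\alpha>2/3$, then $r$-juntas on $\{\pm1\}^n$ can be learned from uniform examples in time $f(r)\,n^{O(1)}$.
\item No such statistical query learner has an exponent $\alpha>2/3$, even for one hidden layer.
\item If biases are allowed, no such statistical query learner has an exponent $\alpha>0$, even for one hidden layer.
\end{enumerate}
\end{theorem}

The best algorithms for juntas that we know of take time $n^{\Omega(r)}$ \cite{MOS04,Val15}. Unless they can be improved to fixed-parameter time, the supremum of the achievable exponents is therefore exactly $2/3$, at every depth large enough for Example~\ref{ex:ramp}. We leave open whether the supremum is attained.

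\subsection{Prior Work on Provably Learning Neural Networks}

\paragraph{Exact Labels}
Filtered PCA was introduced by Chen and Meka \cite{CM20} and extended to deep networks in \cite{CKM20}. Diakonikolas, Iakovidis, Kane and Ren \cite{DIKR25} extended the latter result to all homogeneous $1$-Lipschitz functions of $k$ directions, in time $\poly(d)\,2^{\poly(k/\eps)}$. For one hidden layer, the method of moments gives time roughly $(d/\eps)^{O(S)}$ \cite{DK24}.

\paragraph{Adversarial Labels}
Constant-factor approximations are known for a single ReLU \cite{DGKKS20,GV25}. Zheng \cite{Zhe26} obtains a factor $\poly(S,\log(1/\eps))$ in polynomial time for one hidden layer with positive output weights. The general algorithm of \cite{DIKR25} tolerates adversarial labels when suitable conditional moments are assumed to survive the noise. Its application to deep networks is stated for exact labels, and rests on the same tail events as \cite{CKM20}.

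The closest work is that of Liu, Wang and Yan \cite{LWY26}. For every fixed architecture, with biases, and every fixed $\eta>0$, they obtain error $(1+\eta)\OPT+\eps$ in polynomial time. The degree of their polynomial depends on the architecture. Theorem~\ref{thm:lower-informal} shows that this dependence is necessary for statistical query algorithms, and Theorem~\ref{thm:informal} shows what can be achieved without it.

\subsection{Other Related Work}

\paragraph{Multi-Index Models}
Finding hidden directions from moments conditioned on the label goes back to sliced inverse regression \cite{Li91}. Growing a subspace by also conditioning on the directions found so far is the method of \cite{CM20,CKM20,DIKR25,DLB25}, and we follow it. Damian, Lee and Bruna \cite{DLB25} treat piecewise-linear functions with constants that depend on the particular function. We need a bound that is uniform over all networks and has the right order in the error.

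\paragraph{Borrowed Techniques}
Sampling in proportion to the squared residual comes from adaptive sampling and $k$-means++ \cite{DRVW06,AV07}. Weighting by squared error and measuring progress by a determinant both appear in \cite{LWY26}. Encoding Boolean inputs as signs of Gaussians is used in the hardness results of \cite{DV21,CGKM22}. Our statistical query bounds use the moment-matching method of \cite{DKS17} and a variant of the planar construction of \cite{DKKZ20}.

\section{Proof Overview}

Let $F$ be the best network, let $V$ be the span of its first-layer weights, and suppose that $\E(y-F)^2\le\sigma^2$. We maintain a subspace $W$ of bounded dimension $m$ and write $a=\Pi_Wx$. To enlarge $W$, we reweight the examples by a function of $(a,y)$ and look for a direction orthogonal to $W$ whose second moment has changed.

\paragraph{Measuring Progress by the Pieces}
The natural measure of progress is the variance of $F$ that $a$ leaves unexplained. Example~\ref{ex:ramp} shows that this can be much larger than the noise while no direction is visible. We use a smaller quantity. On each linear piece of $F$ separately, fit the best linear function of $a$, and let $\zeta(W)$ be the total squared error. This does not charge us for being unable to tell which piece contains $x$. In the example, once $W$ contains the coordinate $x_0$, only the ramps contribute, and $\zeta(W)$ has order $\delta^3$.

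\paragraph{Where the Exponent Comes From}
If $\zeta(W)$ is small, then given $a$, the value of $F$ is usually close to one of a few known numbers. A Lipschitz function cannot move between these numbers without spending time in the gaps between them. Gaussian isoperimetry turns this observation into a bound of order $\zeta(W)$ on the \emph{third} moment of the unexplained part of $F$ (Lemma~\ref{lem:iso}). The second moment is then of order at most $\zeta(W)^{2/3}$.

\paragraph{Window Filters}
It remains to drive $\zeta(W)$ down to nearly $\sigma^2$. We use weights $\chi(a,y)^2$, where $\chi$ is $1$-Lipschitz in $y$. If the total weight is $p$, the noise moves the weighted second moments by only about $\sigma(\sqrt p+\sigma)$. So we need a filter whose total weight and whose signal are \emph{both} of order $\zeta(W)$. Our main structural result, Theorem~\ref{thm:window}, says that a bump on a small ellipsoid in the $(a,y)$ space has this property.

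The reason is a dimension count. Take the law of $(a,F)$ and divide out the Gaussian density of $a$. If no filter sees a signal, then homogeneity forces this measure to scale like an $m$-dimensional one, so that its density behaves like $1/r$ along rays from the origin. But a piece that $W$ does not explain contributes a log-concave density in $m+1$ dimensions, and a sum of few log-concave functions cannot imitate $1/r$ over many scales. Pieces that are almost explained can carry far more mass than the piece we are looking for. They lie close to hyperplanes, however, and we place the window away from those.

\paragraph{Avoiding Enumeration}
A grid over windows or over networks would cost $(1/\eps)^{f(S)}$. We find the shape of the window from a bounded number of examples, sampled in proportion to their squared residuals. We accept a direction only if its signal exceeds the possible effect of the noise by a factor $\sigma^{-\gamma}$, for a small $\gamma>0$. A determinant argument then shows that only $O(S/\gamma)$ directions are ever accepted. Finally, we fit a network on $W$ by repeatedly halving the error, solving a semialgebraic problem of bounded size each time.

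\section{Technical Preliminaries}

We write $|v|$ for the Euclidean norm of a vector, $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$, and $\|X\|=(\E X^2)^{1/2}$ for a random variable $X$. The orthogonal projector onto a subspace $W$ is $\Pi_W$. Running times count operations on real numbers, including square roots, exponentials, and drawing uniform or Gaussian variables.

\begin{fact}[Gaussians on cones]\label{fact:cone}
Let $X$ be a standard Gaussian in dimension at most $K$, conditioned on a convex cone with nonempty interior. Let $\ell$ be a nonzero linear form and $t=\|\ell(X)\|$.
\begin{enumerate}
\item[(a)] $\E|X|^2\le K$, \ $\E[\ell(X)^2|X|^2]\le(K+2)t^2$, and $\E\,\ell(X)^4=O(t^4)$.
\item[(b)] $\Pr[|\ell(X)|\le\beta t]\le4\sqrt K\beta$ for all $\beta>0$.
\item[(c)] A linear image of $X$ in $\R^q$ whose second moment matrix is at least $\theta^2\Id$ has density at most $O(Kq)^{q/2}\theta^{-q}$.
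\end{enumerate}
\end{fact}

\begin{proof}
The norm $|X|$ has a chi distribution and is independent of $X/|X|$. This gives the first two bounds in (a). A chi variable has variance at least $1/3$, so it also gives $\Var\ell(X)\ge t^2\Var(|X|)/\E|X|^2\ge t^2/(3K)$. The rest follows because $X$ is log-concave \cite{LV07}: the fourth moment of a real log-concave variable is at most a constant times its squared second moment, and an isotropic log-concave density is at most $1$ on $\R$ and at most $2^{8q}q^{q/2}$ on $\R^q$.
\end{proof}

\begin{fact}[Pr\'ekopa \cite{Pre73}]\label{fact:prekopa}
Integrating a log-concave function over some of its variables gives a log-concave function of the others.
\end{fact}

\begin{fact}[Maurey--Pisier \cite{Pis86}]\label{fact:pisier}
If $G$ is locally Lipschitz and $z,z'$ are independent standard Gaussian vectors, then $\E|G(z)-G(z')|\le\sqrt{\pi/2}\;\E|\nabla G(z)|$.
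\end{fact}

\begin{fact}[Estimation and the power method]\label{fact:estimate}
Let $w(x,y)\in[0,1]$ and $t\in(0,1)$. With probability $1-\delta$, the empirical means of $w$ and of $w\cdot(xx^\top-\Id)$ over $O((d+\log(1/\delta))/t^2)$ samples are within $t$ of their expectations, the latter in operator norm (by Bernstein's inequality and a net, see \cite{Ver18}). For a symmetric $d\times d$ matrix $\vM$, the power method uses $O(\log(d/\delta))$ matrix-vector products and with probability $1-\delta$ finds a unit vector $v$ with $|\vM v|\ge\|\vM\|_\op/2$.
\end{fact}

\section{Piecewise-Linear Functions and Window Filters}

This section contains the two structural results. Neither involves the noisy labels.

\subsection{Basic Notions}

\begin{assumption}\label{as:F}
$F:\R^d\to\R$ is $1$-Lipschitz and depends only on $\Pi_Vx$, where $\dim V\le k$. Up to a null set, $\R^d$ is the disjoint union of at most $M$ convex cones $P_j$, the \emph{pieces}. Each piece has nonempty interior and is invariant under translation by $V^\perp$, and $F$ is linear on it.
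\end{assumption}

Such an $F$ is positively homogeneous and satisfies $|F(x)|\le|\Pi_Vx|$. Every $F\in\calC_{S,B}$ satisfies the assumption with $k=S$ and $M=2^S$, because the inputs with a given activation pattern form a convex cone.

Fix $\gamma\in(0,1)$ and put $\bar m=2k+3+\lceil7k/\gamma\rceil$. The letter $C$ denotes a computable quantity that depends only on $k$, $M$ and $\gamma$ and is at most $\exp(\poly(\bar m,M))$. Its value may change from one occurrence to the next.

Let $W\subseteq\R^d$ have dimension $m$, where $2k+2\le m\le\bar m$. Put $U=\Pi_{W^\perp}V$ and $n=\dim U\le k$. Let $a\in\R^m$ and $z\in\R^n$ be the coordinates of $\Pi_Wx$ and $\Pi_Ux$ in orthonormal bases. They are independent standard Gaussians. Since $V\subseteq W\oplus U$, we may regard $F$ as a function of $(a,z)$ and the pieces as cones in $\R^{m+n}$. Put $q=m+1$ and $K=m+k$.

\begin{definition}[Piecewise error]
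For each piece let
\[
\mu_j=\Pr[x\in P_j],\qquad
\Sigma_j=\E\big[(a,F)(a,F)^\top\mid P_j\big]\in\R^{q\times q},\qquad
s_j=\min_{u\in\R^m}|(-u,1)|_{\Sigma_j}.
\]
The \emph{piecewise error} of $W$ is $\zeta=\zeta(W)=\sum_j\mu_js_j^2$.
\end{definition}

Thus $s_j^2$ is the least mean squared error of a linear function of $a$ on $P_j$. Taking $u=0$ and applying Fact~\ref{fact:cone}(a) inside $V$ gives $s_j^2\le\E[F^2\mid P_j]\le k$. We number the pieces so that $\mu_1s_1^2$ is the largest term, and hence at least $\zeta/M$. If $\zeta>0$, then $\Sigma_1$ is invertible and $(\Sigma_1^{-1})_{qq}=s_1^{-2}$.

\subsection{From the Pieces to the Function}

\begin{lemma}\label{lem:iso}
There is a matrix $Z\in\R^{n\times m}$ with $\|Z\|_\op\le1/2$ for which $F_W(a)=F(a,Za)$ satisfies $\|F-F_W\|\le C\,\zeta(W)^{1/3}$.
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Let $u_j$ attain $s_j$. Fix $a$, and put
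\[
\Delta(t)=\min_j|t-\langle u_j,a\rangle|,\qquad \Psi(t)=\int_0^t\Delta(t')^2\,dt'.
\]
On at least half of any interval of length $L$ we have $\Delta\ge L/(4M)$. Hence $|\Psi(t)-\Psi(t')|\ge|t-t'|^3/(32M^2)$. The gradient of $z\mapsto\Psi(F(a,z))$ has norm at most $\Delta(F(a,z))^2$. Apply Fact~\ref{fact:pisier} and average over $a$. For an independent copy $z'$ of $z$, we get
\begin{equation}\label{eq:cubic}
\E|F(a,z)-F(a,z')|^3\le41M^2\,\E\,\Delta(F)^2\le41M^2\zeta .
\end{equation}

We now replace $z'$ by a linear function of $a$. Let $2Z$ be a uniformly random $n\times m$ matrix with orthonormal rows. Given $a$, the vector $Za$ consists of $n$ coordinates of a uniform point on the sphere of radius $|a|/2$ in $\R^m$. Since $m\ge n+2$, its density is at most $C|a|^{-n}$. So the likelihood ratio $\varrho(a,z')$ of $(a,Za)$ with respect to $(a,z')$ is at most $C|a|^{-n}e^{|a|^2/8}$. Since $\E[\varrho\mid a]=1$ and $m>2n$,
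\[
\E\varrho^3\le C\,\E\big[|a|^{-2n}e^{|a|^2/4}\big]\le C .
\]
By H\"older's inequality and \eqref{eq:cubic},
$\E_Z\|F-F_W\|^2=\E\big[\varrho\cdot|F(a,z)-F(a,z')|^2\big]\le C\zeta^{2/3}$. Some $Z$ is at least as good as the average.
\end{proof}

Note that $|F_W(a)|\le2|a|$. If $F\in\calC_{S,B}$, then $F_W$ is a size-$S$ network on $\R^m$ whose weights are at most $2B$ in absolute value.

\subsection{A Window That Detects an Unexplained Piece}

\begin{definition}[Filters]
A \emph{filter} is a continuous function $\chi:\R^m\times\R\to[0,1]$ that is $1$-Lipschitz in its last argument. For a label $Y$, which will be either $F(x)$ or $y$, put
\[
p_\chi(Y)=\E\,\chi(a,Y)^2,\qquad
\vM_\chi(Y)=\Pi_{W^\perp}\,\E\big[\chi(a,Y)^2(xx^\top-\Id)\big]\,\Pi_{W^\perp}.
\]
\end{definition}

Let $R=8\sqrt q+1$ and $A=2\sqrt K(R+1)$, and let $e_q$ be the last basis vector of $\R^q$. For a radius $\eta>0$, an invertible matrix $T\in\R^{q\times q}$ and a center $c\in\R^q$, define the \emph{window}
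\begin{equation}\label{eq:window}
\chi_{T,c}(a,y)=\min\Big(1,\frac{\eta}{2|Te_q|}\Big)\cdot\min\Big(1,e^{(|a|^2-A^2)/4}\Big)\cdot\phi\Big(1-\frac{|T(a,y)-c|^2}{\eta^2}\Big).
\end{equation}
The last factor is $(2|Te_q|/\eta)$-Lipschitz in $y$, so every window is a filter. Call $T$ \emph{accurate} if
\[
\tfrac14\Id\preceq T\Sigma_1T^\top\preceq4\,\Id .
\]

\begin{theorem}\label{thm:window}
There is a computable radius $\eta\ge1/C$, depending only on $m$, $k$ and $M$, with the following property. Suppose that $\zeta>0$ and that $T$ is accurate. If $c$ is uniform in the ball of radius $R$, then with probability at least $1/C$, the window $\chi=\chi_{T,c}$ satisfies
\[
p_\chi(F)\le C\zeta\qquad\text{and}\qquad\|\vM_\chi(F)\|_\op\ge\zeta/C .
\]
\end{theorem}

We first show that a short sum of log-concave functions cannot behave like $1/r$ for long.

\begin{lemma}\label{lem:ray}
Let $\lambda=(8M)^{-2M}$, and let $g$ be a continuously differentiable sum of at most $M$ log-concave functions $g_j\ge0$ on $[\lambda,1]$. Then
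\[
\int_\lambda^1\Big|\frac{d}{dr}\big(rg(r)\big)\Big|\,dr\ge\frac{g(1)}2 .
\]
\end{lemma}

\begin{proof}
We may assume $g(1)=1$. If the claim fails, then $1/2<rg(r)<3/2$ on $[\lambda,1]$. At each of the $M+1$ points $r=(8M)^{-2i}$ with $0\le i\le M$, some index $j$ has $g_j(r)\ge1/(2Mr)$. Two of these points, $r<r'$, share an index. At their midpoint $r''$, log-concavity gives
\[
r''g(r'')\ge\frac{r'}2\cdot\frac1{2M\sqrt{rr'}}=\frac{\sqrt{r'/r}}{4M}\ge2,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $\beta=1/(64M\sqrt K)$. In Step 4 we choose a threshold $\theta\in(0,1/2)$ and the radius $\eta\le\lambda\beta/2$. Until that choice is made, $C$ does not depend on them.

Put $\omega=\omega(a,z)=T(a,F(a,z))$. Accuracy gives $T^{-1}T^{-\top}\preceq4\Sigma_1$, and $\E[|a|^2\mid P_1]\le K$. Hence $|a|\le2\sqrt K|\omega|$, and in particular
\begin{equation}\label{eq:abound}
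|\omega|\le R+1\quad\Longrightarrow\quad|a|\le A .
\end{equation}

\medskip\noindent\textbf{Step 1: A scaling identity.}
Define locally finite measures on $\R^q$ by
\[
\nu_j(E)=\E\big[e^{|a|^2/2}\,\one[x\in P_j,\ \omega\in E]\big],\qquad\nu=\sum_j\nu_j .
\]
Let $\psi$ be continuously differentiable with compact support. Since $t\,\omega(a,z)=\omega(ta,tz)$ for $t>0$, a change of variables gives
\[
t^m\int\psi(t\omega)\,d\nu=(2\pi)^{-(m+n)/2}\int\psi(\omega(a,z))\,t^{-n}e^{-|z|^2/(2t^2)}\,da\,dz .
\]
Differentiating at $t=1$,
\begin{equation}\label{eq:euler}
\int\big(m\psi+\langle\omega,\nabla\psi\rangle\big)\,d\nu=\E\big[e^{|a|^2/2}\psi(\omega)(|z|^2-n)\big].
\end{equation}

Let $\varphi$ be the probability density on $\R^q$ proportional to $\phi(1-|v|^2/\eta^2)^2$. It is log-concave and continuously differentiable. Put
\[
\varphi^*(v)=\operatorname{div}(v\varphi(v))=q\varphi(v)+\langle v,\nabla\varphi(v)\rangle .
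\]
Then $\int\varphi^*=0$. Since $\langle v,\nabla\varphi(v)\rangle\le0$, we also have $\int|\varphi^*|\le2q$. Define
\begin{gather*}
g_j(c)=\int\varphi(\omega-c)\,d\nu_j,\qquad
\err_j(c)=\int\varphi^*(\omega-c)\,d\nu_j,\\
\sig(c)=\E\big[e^{|a|^2/2}\varphi(\omega-c)(|z|^2-n)\big],
\end{gather*}
and let $g=\sum_jg_j$ and $\err=\sum_j\err_j$. With $\psi=\varphi(\cdot-c)$, and using $q=m+1$, identity \eqref{eq:euler} becomes $\sig(c)=\err(c)-g(c)-\langle c,\nabla g(c)\rangle$. Equivalently,
\[
\frac d{dr}\big(r\,g(rc)\big)=\err(rc)-\sig(rc).
\]
On the convex set $P_j$, the map $\omega$ is linear. So $\one_{P_j}(a,z)\,\varphi(\omega-c)\,e^{-|z|^2/2}$ is log-concave in $(a,z,c)$, and $g_j$ is log-concave by Fact~\ref{fact:prekopa}. Lemma~\ref{lem:ray} now gives, for every $c$,
\begin{equation}\label{eq:ray}
\frac{g(c)}2\le\int_\lambda^1\big(|\err(rc)|+|\sig(rc)|\big)\,dr .
\end{equation}

\medskip\noindent\textbf{Step 2: Thin and thick pieces.}
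Let $\theta_j^2$ be the least eigenvalue of $T\Sigma_jT^\top$, with unit eigenvector $b_j$. Then $\Sigma_j\succeq\theta_j^2\Sigma_1/4$, and so $s_j^2\ge\theta_j^2s_1^2/4$. Since $\mu_js_j^2\le\mu_1s_1^2$,
\begin{equation}\label{eq:mass}
\mu_j\theta_j^2\le4\mu_1 .
\end{equation}
Call $P_j$ \emph{thin} if $\theta_j<\theta$ and \emph{thick} otherwise. Put
\[
\Omega_t=\{c:\ |c|\le R,\ \ |\langle b_j,c\rangle|\ge t\text{ for all thin }P_j\}.
\]
Let $\Omega=\Omega_{\lambda\beta}$, and let $\Omega^+$ be its closed $\eta$-neighborhood. Every $\omega\in\Omega^+$ has $|\omega|\le R+1$, and $|\langle b_j,\omega\rangle|\ge\lambda\beta/2$ for all thin $P_j$.

\medskip\noindent\textbf{Step 3: Integrating over rays.}
Conditioned on $P_1$, the second moment matrix of $\omega$ lies between $\Id/4$ and $4\,\Id$. So $|\omega|>8\sqrt q$ has conditional probability at most $1/16$. By Fact~\ref{fact:cone}(b), each event $|\langle b_j,\omega\rangle|\le2\beta$ has conditional probability at most $16\sqrt K\beta=1/(4M)$. If none of these events occurs, the ball of radius $\eta$ around $\omega$ lies in $\Omega_\beta$. Therefore $\int_{\Omega_\beta}g\ge\mu_1/2$.

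Integrate \eqref{eq:ray} over $c\in\Omega_\beta$. Since $r\Omega_\beta\subseteq\Omega$ for all $r\in[\lambda,1]$, we obtain
\begin{equation}\label{eq:total}
\int_\Omega\big(|\err|+|\sig|\big)\ge\lambda^q\mu_1/4 .
\end{equation}

\medskip\noindent\textbf{Step 4: The error term is small.}
Suppose that $P_j$ is thin. By \eqref{eq:abound}, the fourth moment bound in Fact~\ref{fact:cone}(a), and \eqref{eq:mass},
\[
\int_\Omega|\err_j|\le2q\,\nu_j(\Omega^+)\le C\mu_j\Pr\big[|\langle b_j,\omega\rangle|\ge\lambda\beta/2\mid P_j\big]\le C\mu_j\theta_j^4\le C\theta^2\mu_1 .
\]

Suppose that $P_j$ is thick. Then the linear map that agrees with $\omega$ on $P_j$ is onto $\R^q$, so $\nu_j$ has a log-concave density by Fact~\ref{fact:prekopa}. Let $\rho_j$ be this density times the indicator of the ball of radius $R+1$. By \eqref{eq:abound}, Fact~\ref{fact:cone}(c) and \eqref{eq:mass}, we have $\rho_j\le H$ for some $H\le C\theta^{-q-2}\mu_1$. On every line, $\rho_j$ is unimodal and so has total variation at most $2H$. Integrating over the lines parallel to a vector $v$ gives $\int|\rho_j(c+v)-\rho_j(c)|\,dc\le CH|v|$. Since $\int\varphi^*=0$,
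\[
\int_\Omega|\err_j|=\int_\Omega\Big|\int\varphi^*(v)\big(\rho_j(c+v)-\rho_j(c)\big)\,dv\Big|\,dc\le C\eta\,\theta^{-q-2}\mu_1 .
\]

Choose first $\theta\ge1/C$ and then $\eta\ge1/C$ small enough that these bounds sum to at most $\lambda^q\mu_1/8$. From now on, $C$ may depend on these choices. By \eqref{eq:total},
\begin{equation}\label{eq:sigint}
\int_\Omega|\sig|\ge\mu_1/C .
\end{equation}

\medskip\noindent\textbf{Step 5: Choosing the center.}
For every $c\in\Omega$ we claim that
\begin{equation}\label{eq:sup}
g(c)+|\sig(c)|\le C\sum_j\mu_j\,\E\big[\one[\omega\in\Omega^+](1+|z|^2)\mid P_j\big]\le C\mu_1 .
\end{equation}
The first inequality follows from \eqref{eq:abound}. For the second, a thick piece contributes at most $C\mu_j$. For a thin piece, $\one[\omega\in\Omega^+]\le C\langle b_j,\omega\rangle^2$, so by Fact~\ref{fact:cone}(a) it contributes at most $C\mu_j\theta_j^2$. Both amounts are at most $C\mu_1$ by \eqref{eq:mass}.

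By \eqref{eq:sigint} and \eqref{eq:sup}, the set of $c\in\Omega$ with $|\sig(c)|\ge\mu_1/C$ has volume at least $1/C$. Take such a $c$. Accuracy gives $1/(2s_1)\le|Te_q|\le2/s_1$, and $\eta s_1\le\eta\sqrt k\le1$. Together with \eqref{eq:abound}, this shows that on the support of the window, both minima in \eqref{eq:window} equal their second arguments. Hence
\[
\chi_{T,c}(a,F)^2=\iota\cdot e^{|a|^2/2}\varphi(\omega-c)\qquad\text{for a number }\iota\in[s_1^2/C,\ Cs_1^2].
\]
It follows that $p_\chi(F)=\iota\,g(c)\le C\zeta$, and that
\[
k\,\|\vM_\chi(F)\|_\op\ge|\tr(\Pi_U\vM_\chi(F))|=\iota\,|\sig(c)|\ge\mu_1s_1^2/C\ge\zeta/C .\qedhere
\]
\end{proof}

\section{Robust Filtered PCA}

In this section we prove the main result.

\begin{theorem}\label{thm:main}
Let $0<\alpha<2/3$ and $0<\eps<1/2$, and let $F\in\calC_{S,B}$ attain $\OPT$. There is an algorithm that is given $S,B,\alpha,\eps$, draws $f(S,\alpha)\,d/\eps^4$ samples from $\D$, and runs in time $f(S,\alpha)\,\td O(d^2)\log(2B)/\eps^4$. With probability at least $0.9$, it outputs a network $h$ of size $S$ with
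\[
\|h-F\|^2\le C\cdot\OPT^\alpha+\eps,\qquad\text{where } C=\exp\Big(\poly\Big(2^S,\frac1{2-3\alpha}\Big)\Big).
\]
\end{theorem}

Theorem~\ref{thm:informal} follows because $\|y-h\|^2\le2\,\OPT+2\|h-F\|^2$. The output has the size of the networks in $\calC_{S,B}$, but it need not obey the same norm and Lipschitz bounds.

\begin{remark}[Scaling]
To compete with $\Lambda$-Lipschitz networks for $\Lambda\ge1$, divide the labels by $\Lambda$. The bound becomes $C\Lambda^{2-2\alpha}\OPT^\alpha+\eps$, and $\eps$ is replaced by $\eps/\Lambda^2$ in the sample size and the running time.
\end{remark}

Until Section~\ref{sec:together}, we suppose that we know a number $\sigma\in(0,1/2]$ with $\|y-F\|\le\sigma$. Section~\ref{sec:shape} shows how to find an accurate matrix $T$, and Section~\ref{sec:perturb} bounds the effect of the noise on a filter. Section~\ref{sec:grow} combines these with Theorem~\ref{thm:window} to find a subspace of small piecewise error. Section~\ref{sec:fit} fits a network on that subspace.

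\subsection{Sampling the Shape of the Window}\label{sec:shape}

For a finite list $\calL\subset\R^m$, let $\Q_\calL$ be the distribution $\D$ reweighted by
\[
w_\calL(a,y)=\min\Big(1,\ \min_{u\in\calL}(y-\langle u,a\rangle)^2\Big).
\]
We draw from it by rejection sampling, and declare failure after $\lceil\sigma^{-2}\rceil$ consecutive rejections. Let $N_0$ be a sufficiently large constant multiple of $q^2$.

\begin{center}\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1:} \textsc{SampleShape}$(W,\sigma)$
\begin{enumerate}
\item Set $\calL\gets\{0\}$.
\item Repeat $M$ times: draw $N_0$ examples from $\Q_\calL$, and add to $\calL$ a least squares fit of $y$ by $\langle u,a\rangle$ on these examples.
\item Draw $N_0$ more examples from $\Q_\calL$, and let $\wh\Sigma$ be the empirical second moment matrix of $(a,y)$. Return a matrix $T$ with $T\wh\Sigma T^\top=\Id$, or fail if $\wh\Sigma$ is singular.
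\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:shape}
There is $C_1\le C$ such that if $\zeta(W)\ge C_1\sigma^2$, then \textsc{SampleShape} returns an accurate matrix with probability at least $1/C$.
\end{lemma}

\begin{proof}
Consider any one of the $M+1$ batches, and let $\wh\Sigma$ be its empirical second moment matrix. For the current list, put
\[
t_j=\min_{u\in\calL}|(-u,1)|_{\Sigma_j}\in[s_j,\sqrt k],\qquad\Gamma=\sum_j\mu_jt_j^2\ge\zeta .
\]
Call $j$ \emph{heavy} if $\mu_jt_j^2\ge\Gamma/(9M^2)$. We claim that for each heavy $j$, with probability at least $1/C$, the batch is drawn successfully and satisfies
\begin{equation}\label{eq:batch}
\tfrac1{\sqrt2}|b|_{\Sigma_j}-\sigma_j|b_q|\ \le\ |b|_{\wh\Sigma}\ \le\ \sqrt2\,|b|_{\Sigma_j}+\sigma_j|b_q|\qquad\text{for all }b\in\R^q .
\end{equation}
Here $b_q$ is the last coordinate of $b$, and $\sigma_j=\sigma\sqrt{8/\mu_j}$.

Let $\D_j$ be $\D$ conditioned on $x\in P_j$. Suppose first that the batch were drawn from $\D_j$. By Fact~\ref{fact:cone}(a) and Chebyshev's inequality, with probability $7/8$ the empirical second moment matrix of $(a,F)$ lies between $\Sigma_j/2$ and $2\Sigma_j$. By Markov's inequality, with probability $7/8$ the empirical mean of $(y-F)^2$ is at most $\sigma_j^2$. So \eqref{eq:batch} would hold with probability at least $3/4$.

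We now compare $\Q_\calL$ with $\D_j$. Let $\beta'=1/(32N_0(M+1)\sqrt K)$. Let $E_j$ be the event that $|y-F|\le\beta't_j/2$ and that $|F-\langle u,a\rangle|\ge\beta't_j$ for all $u\in\calL$. By Fact~\ref{fact:cone}(b) and Markov's inequality, if $C_1$ is large enough,
\[
1-\D_j(E_j)\le4(M+1)\sqrt K\beta'+\frac{4\sigma^2}{\beta'^2\mu_jt_j^2}\le\frac1{4N_0}.
\]
On $E_j$ we have $w_\calL\ge\beta'^2t_j^2/4$. Therefore, again for large $C_1$,
\[
\sigma^2\le\beta'^2\mu_jt_j^2/8\le\E\,w_\calL\le2\Gamma+2\sigma^2\le4\Gamma .
\]
By the lower bound, each draw succeeds with probability at least $1/2$. By the upper bound, $\Q_\calL\ge\frac{\beta'^2}{144M^2}\D_j$ as measures on $E_j$. A batch from $\D_j$ lies in $E_j$ and satisfies \eqref{eq:batch} with probability at least $1/2$. So the claim holds with probability at least $\frac12(\beta'^2/(288M^2))^{N_0}\ge1/C$.

For each of the first $M$ batches, apply the claim to the index $j$ that maximizes $\mu_jt_j^2$. The least squares fit $\wh u$ minimizes $|(-u,1)|_{\wh\Sigma}$, so \eqref{eq:batch} gives $|(-\wh u,1)|_{\Sigma_j}\le2s_j+8\sigma/\sqrt{\mu_j}$. From then on,
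\[
\mu_jt_j^2\le(2\sqrt\zeta+8\sigma)^2\le9\zeta .
\]
As long as some index violates $\mu_jt_j^2\le9\zeta$, each batch repairs one such index. After $M$ batches, therefore, $\Gamma\le9M\zeta\le9M^2\mu_1t_1^2$, and the index $1$ is heavy.

Apply the claim to $j=1$ for the last batch. We have $s_1|b_q|\le|b|_{\Sigma_1}$ and $\sigma_1/s_1\le\sqrt{8M/C_1}\le1/5$. So \eqref{eq:batch} gives $\Sigma_1/4\preceq\wh\Sigma\preceq4\Sigma_1$, and $T$ is accurate. All $M+1$ applications succeed with probability at least $C^{-M-1}$, which is again of the form $1/C$.
\end{proof}

\subsection{Perturbation Bounds}\label{sec:perturb}

The next lemma holds for every filter. In particular, it applies to windows built from inaccurate matrices.

\begin{lemma}\label{lem:perturb}
Let $\chi$ be a filter.
\begin{enumerate}
\item[(a)] $\big|\sqrt{p_\chi(y)}-\sqrt{p_\chi(F)}\big|\le\sigma$.
\item[(b)] $\|\vM_\chi(y)-\vM_\chi(F)\|_\op\le O(\log(1/\sigma))\cdot\sigma\big(\sqrt{p_\chi(y)}+\sigma\big)$.
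\item[(c)] If $|v|\le1$, then $\vM_\chi(F)\,v=\Pi_{W^\perp}b$ for some $b\in V$ with $|b|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|\chi(a,y)-\chi(a,F)\|\le\sigma$, which gives (a).

For (b), let $X=|\chi(a,y)^2-\chi(a,F)^2|\le1$. By Cauchy--Schwarz, $\E X\le\sigma(2\sqrt{p_\chi(y)}+\sigma)$. For a unit vector $v$ and any $L\ge1$,
\[
\E\big[X\cdot|\langle v,x\rangle^2-1|\big]\le L\,\E X+\E\big[\langle v,x\rangle^2\,\one[\langle v,x\rangle^2>L]\big].
\]
The last term is at most $\sigma^2$ for some $L=O(\log(1/\sigma))$.

For (c), we may assume $v\in W^\perp$. Put $G(x)=\chi(a,F(x))^2$. Moving along a vector $u\in W^\perp$ does not change $a$, so $|\partial_uG|\le2|\Pi_Vu|$. Gaussian integration by parts gives
\[
|u^\top\vM_\chi(F)\,v|=\big|\E[\partial_uG(x)\,\langle v,x\rangle]\big|\le2|\Pi_Vu| .
\]
So the functional $u\mapsto u^\top\vM_\chi(F)\,v$ on $W^\perp$ factors through $\Pi_V$ with norm at most $2$. It therefore equals $\langle b,u\rangle$ for some $b\in V$ with $|b|\le2$.
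\end{proof}

\subsection{Growing the Subspace}\label{sec:grow}

Put $\kappa=\sigma^\gamma$, and let $N_1\le C$ and $N_2\le Cd/\sigma^4$ be sufficiently large. We assume here that $d\ge2k+2$.

\begin{center}\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2:} \textsc{WindowPCA}$(\sigma)$

\smallskip
Let $W$ be any subspace of dimension $2k+2$. Repeat the following at most $\lceil7k/\gamma\rceil+1$ times, and then return $W$.
\begin{enumerate}
\item Run \textsc{SampleShape}$(W,\sigma)$ independently $N_1$ times. For each output $T$, draw $c$ uniformly from the ball of radius $R$, and form the window $\chi=\chi_{T,c}$.
\item For each window, form the empirical versions $\wh p$ of $p_\chi(y)$ and $\wh\vM$ of $\vM_\chi(y)$ from $N_2$ fresh samples. Find a unit vector $v$ with $|\wh\vM v|\ge\|\wh\vM\|_\op/2$ by the power method.
\item Accept a window if $|\wh\vM v|\ge\vartheta$, where $\vartheta=\kappa^{-2}\sigma(\sqrt{\wh p}+\sigma)$. If no window is accepted, return $W$. Otherwise, add the vector $\wh\vM v$ of one accepted window to $W$.
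\end{enumerate}}}
\end{center}

The dimension of $W$ never exceeds $\bar m$. We apply $\wh\vM$ to a vector directly from the samples, in time $O(N_2d)$. So for any labels, the algorithm uses $Cd/\sigma^4$ samples and $C\,\td O(d^2)/\sigma^4$ time.

\begin{lemma}\label{lem:grow}
There is $\sigma_0\ge1/C$ such that if $\|y-F\|\le\sigma\le\sigma_0$, then with probability at least $0.99$, \textsc{WindowPCA}$(\sigma)$ returns a subspace with $\zeta(W)\le\sigma^{2-5\gamma}$.
\end{lemma}

\begin{proof}
By taking $\sigma_0$ small, we may assume that $1/\kappa$ exceeds any given $C$ and any given constant multiple of $\log(1/\sigma)$. With probability at least $0.99$, the following statements hold in every round. First, by Fact~\ref{fact:estimate}, all the estimates $\wh p$ and $\wh\vM$ have error at most $\sigma^2$, and the power method succeeds. Second, by Lemma~\ref{lem:shape}, if $\zeta(W)\ge C_1\sigma^2$ then some window satisfies the conclusion of Theorem~\ref{thm:window}. We condition on these events. By Lemma~\ref{lem:perturb}(b), every window then satisfies
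\begin{equation}\label{eq:noise}
\|\wh\vM-\vM_\chi(F)\|_\op\le O(\log(1/\sigma))\cdot\sigma(\sqrt{\wh p}+\sigma)\le\kappa\vartheta .
\end{equation}

\medskip\noindent\textbf{Completeness.}
Suppose that $\zeta=\zeta(W)>\sigma^{2-5\gamma}=\kappa^{-5}\sigma^2$, and take the window given by Theorem~\ref{thm:window}. By Lemma~\ref{lem:perturb}(a), it has $\sqrt{\wh p}+\sigma\le C\sqrt\zeta$. So $\vartheta\le C\kappa^{1/2}\zeta$. By \eqref{eq:noise},
\[
|\wh\vM v|\ge(\zeta/C-\kappa\vartheta)/2\ge\vartheta,
\]
and the window is accepted. It therefore suffices to show that some round accepts no window.

\medskip\noindent\textbf{Soundness.}
Suppose that the unit vector $w=\wh\vM v/|\wh\vM v|$ is added to $W$, giving $W'$. By \eqref{eq:noise} and Lemma~\ref{lem:perturb}(c), there is $b\in V$ with
\[
|w-\Pi_{W^\perp}b|\le\kappa,\qquad|b|\le2/\vartheta\le\sigma^{-2}.
\]
Consider the quadratic form $\mathcal E_W(u)=|\Pi_{W^\perp}u|^2+\sigma^6|u|^2$ on $V$. We have $\mathcal E_{W'}\le\mathcal E_W$ everywhere. At the vector $b$,
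\[
\mathcal E_W(b)\ge(1-\kappa)^2\ge1/4,\qquad\mathcal E_{W'}(b)\le\kappa^2+\sigma^2\le2\kappa^2 .
\]
So the eigenvalues of $\mathcal E_{W'}$ relative to $\mathcal E_W$ are all at most $1$, and one is at most $8\kappa^2\le\kappa$. Hence $\det\mathcal E_{W'}\le\kappa\det\mathcal E_W$.

The determinant always lies in $[\sigma^{6k},2^k]$. If $t$ vectors are added, then $\sigma^{\gamma t}\ge\sigma^{6k}2^{-k}\ge\sigma^{7k}$, and so $t\le7k/\gamma$. This is less than the number of rounds allowed.
\end{proof}

\subsection{Fitting a Network Without a Grid}\label{sec:fit}

Let $\mathcal H$ be the set of size-$S$ networks $g$ on $\R^m$ whose weights are at most $2B$ in absolute value and which satisfy $|g(a)|\le2|a|$ for all $a$.

\begin{lemma}\label{lem:fit}
Given $\tau\in(0,1/2)$, an algorithm uses $f(S,m)\,\td O(\tau^{-4})$ samples of $(a,y)$ and time $f(S,m)\,\td O(\tau^{-4})\log(2B)$, and returns a size-$S$ network $h$ with $|h(a)|\le3|a|$. If some $F_W\in\mathcal H$ has $\|y-F_W\|\le\tau$, then $\|h-F_W\|\le C\tau$ with probability at least $0.99$.
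\end{lemma}

\begin{proof}
We first pass to the cube, where integrals of networks are algebraic. Discard an example if $a\notin[-1,1]^m$, and otherwise keep it with probability $e^{(|a|^2-m)/2}$. Clip its label to $[-2\sqrt m,2\sqrt m]$. We keep at least a $1/C$ fraction of the examples, and $a$ is uniform on the cube among them. Write $\|\cdot\|_\Box$ for the $L_2$ norm under this distribution. Then $\|y-F_W\|_\Box\le\tau'$ for a known $\tau'\in[\tau,C\tau]$. Every positively homogeneous $g$ satisfies $\|g\|\le C\|g\|_\Box$. So it suffices to find $h$ with $\|y-h\|_\Box=O(\tau')$.

Start with $h=0$. In each round, let $r=\|y-h\|_\Box$, and compute an estimate $\wh r^{\,2}$ of $r^2$ with additive error $\tau'^2$. Stop if $\wh r\le101\tau'$. Otherwise $r\ge100\tau'$, and we show how to halve $r$ with probability at least $1/2$.

\medskip\noindent\textbf{A surrogate loss from boundedly many examples.}
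Let $\Q$ be the distribution on the cube reweighted by $(y-h)^2$. Let $\Phi_g$ be the ratio $(g-h)/(y-h)$, clipped to $[-100,100]$. Where the clipping is active, $|y-h|\,|g-h|\le(g-h)^2/100$. Hence
\[
\big|r^2\,\E_\Q\Phi_g-\E_\Box[(y-h)(g-h)]\big|\le\|g-h\|_\Box^2/100 .
\]
The functions $\Phi_g$ are bounded, and their pseudo-dimension is bounded in terms of $S$ and $m$, like that of the networks themselves. So $f(S,m)$ examples from $\Q$, obtained by rejection sampling, give empirical means $\wh\Phi_g$ that with probability at least $1/2$ are within $0.01$ of $\E_\Q\Phi_g$ for all $g\in\mathcal H$ \cite{AB99}. Suppose that this happens, and define
\[
\wh L(g)=\wh r^{\,2}+\|g-h\|_\Box^2-2\,\wh r^{\,2}\,\wh\Phi_g .
\]
If $\|g-h\|_\Box\le1.5\,\wh r$, then
\[
\big|\wh L(g)-\|y-g\|_\Box^2\big|\le201\tau'^2+0.02\,r^2+0.045\,\wh r^{\,2}\le0.09\,r^2 .
\]
It follows that $F_W$ satisfies the conditions
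\begin{equation}\label{eq:feasible}
g\in\mathcal H,\qquad\|g-h\|_\Box\le1.5\,\wh r,\qquad\wh L(g)\le0.1\,\wh r^{\,2},
\end{equation}
and that every $g$ satisfying them has $\|y-g\|_\Box\le0.45\,r$.

\medskip\noindent\textbf{Solving \eqref{eq:feasible}.}
We try each of the finitely many architectures for $g$. The quantity $\|g-h\|_\Box^2$ is a semialgebraic function of the weights of $g$ and $h$. Indeed, it is a sum, over pairs of activation patterns, of integrals of quadratics over polytopes. The quadratics and the inequalities defining the polytopes have coefficients that are polynomials in the weights. Each polytope can be triangulated with boundedly many simplices, and the integral over a simplex is a polynomial in its vertices and the coefficients, times the absolute value of a determinant.

So the statement that a given box of weights contains a solution of \eqref{eq:feasible} is a first-order formula over the reals. Its length depends only on $S$ and $m$, and its free variables are the box, $B$, $\wh r$, the examples and the weights of $h$. By quantifier elimination \cite{BPR06}, it can be decided with $f(S,m)$ operations. Changing each weight by at most $t\le1$ changes $g(a)$ by at most $(2BSm)^{O(S)}\,t\,|a|$. Hence $f(S,m)\log(2B/\tau)$ bisection steps find a network $\td g$ such that, for some solution $g$ and all $a$,
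\[
|\td g(a)-g(a)|\le\min(1,\tau'/\sqrt m)\,|a| .
\]
This network satisfies $|\td g(a)|\le3|a|$ and $\|y-\td g\|_\Box\le r/2$.

\medskip
In each round, make $O(\log(m/\tau))$ independent attempts, estimate their squared errors to within $\tau'^2$, and replace $h$ by the best. With probability at least $0.99$, every round divides $r^2$ by at least $3$, and the algorithm stops within $O(\log(m/\tau))$ rounds. If it exceeds its budget of samples or time, it returns the current $h$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We will prove the bound with $\min(1,\OPT)^\alpha$ in place of $\OPT^\alpha$, so we may assume $\alpha\ge1/2$. Take $k=S$, $M=2^S$ and $\gamma=(2-3\alpha)/5$. We first build a list of candidates, beginning with the zero network.

For each $\sigma\in\{\sigma_0,\sigma_0/2,\sigma_0/4,\dots\}$, down to a sufficiently small value $\eps/C$, run \textsc{WindowPCA}$(\sigma)$. (If $d<2k+2$, use $W=\R^d$ and $F_W=F$ instead.) If $\sigma^2\ge\OPT$, then by Lemmas~\ref{lem:grow} and~\ref{lem:iso}, with probability at least $0.99$ some $F_W\in\mathcal H$ has
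\[
\|F-F_W\|\le C\sigma^{(2-5\gamma)/3}=C\sigma^\alpha .
\]
Then also $\|y-F_W\|\le\tau$ for a known $\tau=C\sigma^\alpha$, which is less than $1/2$ if $\sigma_0$ is small enough. Run the algorithm of Lemma~\ref{lem:fit} with this $\tau$, and add its output to the list.

If $\OPT\le\sigma_0^2$, consider the least $\sigma$ that we try with $\sigma^2\ge\OPT$. With probability at least $0.98$, its candidate $h_*$ satisfies
\[
\|h_*-F\|^2\le C\sigma^{2\alpha}\le C\,\OPT^\alpha+\eps .
\]
If $\OPT>\sigma_0^2$, then $h_*=0$ satisfies the same final bound, since $\|F\|^2\le k$.

It remains to select a candidate. Let $\bar y$ be $y$ clipped at a level $O(\sqrt{k+\log(1/\eps)})$. Since $|F(x)|\le|\Pi_Vx|$, we can choose the level so that $\|\bar y-F\|\le\sqrt\OPT+\sqrt\eps$. Every candidate satisfies $|h(x)|\le3|\Pi_Wx|$ for a subspace $W$ of dimension at most $\bar m$. So the median of means estimates all the errors $\|\bar y-h\|^2$ to within $\eps$, with probability $0.99$, from $C\,\td O(\eps^{-2})$ samples. The candidate with the least estimate satisfies
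\[
\|h-F\|\le\|h_*-F\|+2\sqrt\OPT+4\sqrt\eps .
\]
For $\OPT\le1$, this is the desired bound after rescaling $\eps$. For $\OPT>1$, every candidate has $\|h-F\|^2\le C$. The sample size and the running time are dominated by those for the least $\sigma$, and are as claimed.
\end{proof}

\section{Lower Bounds}

In both proofs we may assume $\alpha\le1$, since all our instances have $\OPT\le1$.

\subsection{A Reduction from Juntas}

\begin{theorem}\label{thm:junta}
Suppose that a learner with exponent $\alpha>2/3$ runs in time $f(S,B,\eps)\,d^{O(1)}$, and that its hypothesis can be evaluated in that time. Then $r$-juntas on $\{\pm1\}^n$ can be learned exactly from uniform noiseless examples in time $f(r)\,n^{O(1)}$.
\end{theorem}

\begin{proof}
Take $F$ and $y$ from Example~\ref{ex:ramp}, with $\delta\le1$. Regarding $J$ as a function of its relevant coordinates,
\[
F=\sum_{b\in\{\pm1\}^r}J(b)\,\phi\big(\min(\delta x_0,\ b_1x_{i_1},\dots,b_rx_{i_r})\big).
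\]
Since $\min(u,v)=u-\phi(u-v)$ and $u=\phi(u)-\phi(-u)$, this is a network with $S$ and $B$ depending only on $r$. It is continuous, and its gradient on each piece has norm at most $1$. So $F\in\calC_{S,B}$. We have $|y-F|\le\delta\phi(x_0)$, and $y=F$ unless some $|x_{i_j}|<\delta x_0$. Hence $\OPT\le r\delta^3\,\E\,\phi(x_0)^3\le r\delta^3$.

From a uniform example $(b,J(b))$ we generate a sample of $((x_0,x),y)$ by drawing independent Gaussians $x_0,g_1,\dots,g_n$ and setting $x_i=b_i|g_i|$. Since $3\alpha>2$, we can choose $\delta$ and $\eps$, depending only on $r$, so that the learner's output satisfies $\E(y-h)^2\le2^{-r}\delta^2/100$.

To predict $J(b)$, generate $(x_0,x)$ as above, conditioned on $x_0\ge1$, and output $\sgn h(x_0,x)$. A mistake implies $|y-h|\ge\delta$, and $\Pr[x_0\ge1]\ge1/7$. So for uniform $b$, the prediction is wrong with probability at most $0.07\cdot2^{-r}$. Flipping a relevant coordinate changes $J$ with probability at least $2^{-r}$, and flipping any other coordinate never does. We can therefore identify the relevant coordinates from $2^{O(r)}n\log n$ predictions, and then read the truth table from the examples.
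\end{proof}

\subsection{Statistical Query Lower Bounds}

A statistical query algorithm accesses $\D$ only by submitting functions $\psi(x,y)\in[-1,1]$. It receives $\E\psi$ up to an adversarial error of at most $\tau$, the \emph{tolerance}.

\begin{theorem}\label{thm:sq}
Fix an integer $D\ge1$. Suppose either that (i) $\alpha>2/3$, or that (ii) $\alpha>0$ and the hidden units may have biases of absolute value at most $B$. There are $S$ and $B$ such that the following holds, with $\OPT$ taken over the networks in $\calC_{S,B}$ that have one hidden layer.

For every constant $c_0$ there is $\eps>0$ such that, for all large $d$, any algorithm that achieves error $c_0(\OPT+\OPT^\alpha)+\eps$ with probability $2/3$ using $Q$ queries of tolerance $\tau$ has $Q/\tau^2\ge d^{D/2}$.
\end{theorem}

We use two lemmas, proved in Appendix~\ref{app}. The first is a standard form of the argument of \cite{DKS17}.

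\begin{lemma}\label{lem:ngca}
Fix a joint law of $z\sim\N(0,\Id_n)$ and a label $\ell$ with finitely many values, such that $\E[p(z)\mid\ell]=\E\,p(z)$ for all polynomials $p$ of degree at most $D$. For a uniformly random $U\in\R^{n\times d}$ with orthonormal rows, let $\D_U$ be the law of $(x,\ell)$ when $\ell$ is generated from $z=Ux$. Let $\D_0$ be the product of its marginals. If $Q/\tau^2=O(d^{D/2})$, then with probability $1-o(1)$, it is valid for $\D_U$ to answer all of an algorithm's queries by their expectations under $\D_0$.
\end{lemma}

\begin{lemma}\label{lem:nodes}
Let $\N(t)$ be the standard Gaussian density. For every $N$ there are distinct reals $z_1,\dots,z_r$, with $r\ge1$, such that the derivatives of $\Theta(t)=\sum_j\N(z_j+t)$ of orders $1,\dots,N$ vanish at $t=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
In each case, for all small $\delta>0$, we construct a network $F$, a label $y$, and a function $G$ of the input, with $S$ and $B$ independent of $\delta$, such that
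\begin{equation}\label{eq:gap}
\|y-F\|^{2\alpha}+\|y-G\|^2=o(\Var G)\qquad\text{as }\delta\to0 .
\end{equation}

\medskip\noindent\textbf{Case (i).}
Let $N>D$ be odd, let $v_1,\dots,v_N$ be equally spaced unit vectors in $\R^2$, and put $\ell(z)=\sum_j\sgn\langle v_j,z\rangle$. Then $\ell=\pm1$ almost surely. It is odd and invariant under rotation by $2\pi/N$, so its angular frequencies are nonzero multiples of $N$. Hence it is orthogonal to all polynomials of degree less than $N$, and Lemma~\ref{lem:ngca} applies. Add one more input coordinate $x_0$, and put
\[
F=\frac1N\sum_{j=1}^N\Big[\phi(\langle v_j,z\rangle+\delta x_0)-\phi(\langle v_j,z\rangle-\delta x_0)-\delta x_0\Big],\qquad y=G=\frac{\delta x_0\,\ell(z)}N .
\]
Each bracket is $1$-Lipschitz, so $F$ is a $1$-Lipschitz network with one hidden layer of size $2N+2$. The $j$th bracket is at most $\delta|x_0|$ in absolute value, and it equals $\delta x_0\sgn\langle v_j,z\rangle$ unless $|\langle v_j,z\rangle|<\delta|x_0|$. So $\|y-F\|^2=O(\delta^3)$, while $\Var G=\delta^2/N^2$. This gives \eqref{eq:gap}. Averaging over $x_0$ turns any query into a query about $(x,\ell)$.

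\medskip\noindent\textbf{Case (ii).}
Let $N>3/\alpha$ be an integer, and apply Lemma~\ref{lem:nodes} with $N+D$. Put
\[
F(z)=G(z)=\sum_j\phi(\delta-|z-z_j|).
\]
For small $\delta$, this is a $1$-Lipschitz combination of $3r$ biased units, and its variance has order $\delta^3$. Let $\td F$ be $F$ rounded up to a multiple of $\delta^N$. For a value $t$ of $\td F$ and $1\le i\le D$, put $m_{t,i}=\E[\one[\td F=t]\,\mathrm{He}_i(z)]$, where $\mathrm{He}_i$ is the $i$th Hermite polynomial.

For $t\neq0$, the event $\td F=t$ has the form $z\in\bigcup_j(z_j+I_t)$, for disjoint sets $I_t\subseteq(-\delta,\delta)$. So $m_{t,i}=(-1)^i\int_{I_t}\Theta^{(i)}$, and $|\Theta^{(i)}|=O(\delta^N)$ on $(-\delta,\delta)$. Also $\sum_tm_{t,i}=0$. Hence $\sum_t|m_{t,i}|=O(\delta^N)$, where the sum includes $t=0$.

Fix bounded functions $\psi_1,\dots,\psi_D$ with $\E[\psi_i\,\mathrm{He}_{i'}]=\one[i=i']$ for $1\le i,i'\le D$. Define the label $y=\ell$ by
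\[
\Pr[y=t\mid z]\ \propto\ \one[\td F(z)=t]+\sum_{i=1}^D\big(|m_{t,i}|\sup|\psi_i|-m_{t,i}\psi_i(z)\big).
\]
The right side is nonnegative. Its sum over $t$ does not depend on $z$ and equals $1+O(\delta^N)$. It is orthogonal to $\mathrm{He}_1,\dots,\mathrm{He}_D$, so Lemma~\ref{lem:ngca} applies. Finally, $\|y-F\|^2=O(\delta^N)$, which gives \eqref{eq:gap}.

\medskip\noindent\textbf{Conclusion.}
Let $G_U$ be $G$ with $z=Ux$. By \eqref{eq:gap}, we can fix $\delta$ and $\eps$ so that every successful output satisfies $\|h-G_U\|^2\le\Var G/4$. Suppose that $Q/\tau^2<d^{D/2}$. Let $h_0$ be the output when all queries are answered according to $\D_0$. It is independent of $U$, and by Lemma~\ref{lem:ngca} it is successful with probability at least $2/3-o(1)$. So it is successful for two independent matrices $U$ and $U'$ with probability at least $4/9-o(1)$, and then $\|G_U-G_{U'}\|^2\le\Var G$. But $U'U^\top\to0$ in probability as $d\to\infty$, and hence $\|G_U-G_{U'}\|^2\to2\Var G$. This is a contradiction.
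\end{proof}

\begin{thebibliography}{DGKKS20}\small

\bibitem[AB99]{AB99} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[AV07]{AV07} D.~Arthur and S.~Vassilvitskii. $k$-means++: the advantages of careful seeding. In \emph{SODA}, 2007.

\bibitem[BPR06]{BPR06} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem[CGKM22]{CGKM22} S.~Chen, A.~Gollakota, A.~Klivans, and R.~Meka. Hardness of noise-free learning for two-hidden-layer neural networks. In \emph{NeurIPS}, 2022.

\bibitem[CKM20]{CKM20} S.~Chen, A.~Klivans, and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512, 2020.

\bibitem[CM20]{CM20} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. In \emph{COLT}, 2020.

\bibitem[DGKKS20]{DGKKS20} I.~Diakonikolas, S.~Goel, S.~Karmalkar, A.~Klivans, and M.~Soltanolkotabi. Approximation schemes for ReLU regression. In \emph{COLT}, 2020.

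\bibitem[DIKR25]{DIKR25} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and L.~Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.

\bibitem[DK24]{DK24} I.~Diakonikolas and D.~Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. In \emph{COLT}, 2024.

\bibitem[DKKZ20]{DKKZ20} I.~Diakonikolas, D.~Kane, V.~Kontonis, and N.~Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In \emph{COLT}, 2020.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem[DLB25]{DLB25} A.~Damian, J.~D.~Lee, and J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

\bibitem[DRVW06]{DRVW06} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.

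\bibitem[DV21]{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem[GV25]{GV25} A.~Guo and A.~Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. arXiv:2411.14349.

\bibitem[Li91]{Li91} K.-C.~Li. Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 86, 1991.

\bibitem[LV07]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[LWY26]{LWY26} Z.~Liu, Z.~Wang, and Y.~Yan. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.

\bibitem[MOS04]{MOS04} E.~Mossel, R.~O'Donnell, and R.~Servedio. Learning functions of $k$ relevant variables. \emph{J. Comput. System Sci.}, 69, 2004.

\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 1986.

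\bibitem[Pr\'e73]{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

\bibitem[Val15]{Val15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 62, 2015.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zhe26]{Zhe26} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:ngca}}

Constants in this proof do not depend on $d$. Let $L_U=d\D_U/d\D_0-1$, and take inner products in $L_2(\D_0)$. For each value of the label, $L_U$ is a bounded function of $Ux$ whose Hermite expansion has only terms of degree greater than $D$. Terms of degree $i$ in $Ux$ and in $U'x$ have correlation at most $\|U'U^\top\|_\op^i$. Hence
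\[
|\langle L_U,L_{U'}\rangle|=O\big(\|U'U^\top\|_\op^{D+1}\big).
\]
For independent $U$ and $U'$ we have $\E\|U'U^\top\|_\op^{2D+2}=O(d^{-D-1})$. For any query $\psi$, Cauchy--Schwarz gives
\[
\E_U\langle\psi,L_U\rangle^2=\big\langle\psi\otimes\psi,\ \E_U[L_U\otimes L_U]\big\rangle\le\big(\E_{U,U'}\langle L_U,L_{U'}\rangle^2\big)^{1/2}=O\big(d^{-(D+1)/2}\big).
\]
The queries that the algorithm makes when it is answered according to $\D_0$ are independent of $U$. By Markov's inequality and a union bound, one of these answers is invalid for $\D_U$ with probability $O(Q\tau^{-2}d^{-(D+1)/2})=o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:nodes}}

The derivatives $\N^{(2)},\dots,\N^{(N+1)}$ are linearly independent functions. So there is a point $(t_1,\dots,t_N)$ at which the map
\[
(t_1,\dots,t_N)\mapsto\Big(\sum_l\N^{(i)}(t_l)\Big)_{1\le i\le N}
\]
has an invertible Jacobian. Its coordinates are necessarily distinct. Near this point, the map has a Lipschitz inverse.

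Start with the nodes $s\mathbb Z\cap[-1/s,1/s]$ for a small $s>0$. Since $\int\N^{(i)}=0$, Poisson summation and the Gaussian tail bound give $\Theta^{(i)}(0)=O(s^2)$ for $1\le i\le N$. By the inverse function theorem, we can make all of these derivatives vanish by moving the $N$ nodes nearest to $t_1,\dots,t_N$ by $O(s^2)$ each. For small $s$, the nodes remain distinct. \qed

\end{document}
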